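# DISCOVERY BEYOND ZERO SUM: THE THREE-HALVES LAW FOR LOW-RANK GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In zero-sum games, finding an equilibrium from noisy payoffs costs at most a logarithmic factor more than checking one. We determine this gap, up to logarithms, for general-sum games of every rank. If both $k\times k$ payoff matrices have rank at most $r$, finding an $\varepsilon$-Nash equilibrium at small $\varepsilon$ takes
$$\widetilde\Theta\big(k\min\{k,r^{3/2}\}/\varepsilon^2\big)$$
Gaussian payoff queries, while verification takes $\widetilde O(k/\varepsilon^2)$. The rate exceeds the parameter-counting prediction $kr/\varepsilon^2$, and low rank stops helping near $r=k^{2/3}$. The upper bound needs no knowledge of the rank and no incoherence, spikiness, or conditioning assumption. It learns from rejected candidates and reuses its noisy measurements. The lower bound hides a path in a low-rank game whose approximate equilibria all reveal the endpoint. The same rate governs adaptive entrywise estimation of incoherent low-rank matrices.

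## 1 INTRODUCTION

Checking a proposed Nash equilibrium requires one payoff estimate per action. Finding an equilibrium may require many more, because the learner does not know which opposing strategy to test against. Anonymous (2027) studied this difference for $k\times k$ zero-sum games with noisy payoffs. At fixed accuracy, verification costs $O(k)$ queries, and discovery costs between $\Omega(k\log\log k)$ and $O(k\log k)$. For fixed rank, that paper removes the overhead by solving a low-rank surrogate and enlarging it whenever its equilibrium is rejected.

The principle that a rejection exposes an error in the surrogate does not depend on the game being zero-sum. Much more is at stake in general-sum games, where unrestricted discovery requires $k^{2-o(1)}$ queries even without noise (Göös & Rubinstein, 2018). A rank-$r$ game has $O(kr)$ parameters, which suggests that $kr/\varepsilon^2$ observations should suffice. *In a general-sum game, how does the price of discovery over verification grow with the rank?*

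We show that it grows as $r^{3/2}$, until discovery becomes as expensive as reading the whole table. The extra factor $\sqrt r$ arises because a payoff pairs two unknown feature vectors. Their estimation errors multiply and accumulate over $r$ directions. We prove that neither adaptive sampling nor the freedom to choose an equilibrium avoids this cost.

**Main contributions.** Throughout, $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log(k/\varepsilon)$.

- **Discovery costs more than the parameter count.** Every policy needs $\Omega(k\varepsilon^{-2}\min\{k,(r/\log k)^{3/2}\})$ queries on some rank-$r$ game (Theorem 3.1).
- **Few rejections suffice for any low-rank matrix.** A learner using $\widetilde O((kr^{3/2}+r^3)/\varepsilon^2)$ noisy queries can be shown only $\widetilde O(r)$ wrong entries, even by an adversary who sees its data (Theorem 4.1).
- **One policy is nearly optimal at every rank.** It is correct on all bounded games, returns a well-supported equilibrium, and pays for confidence additively (Theorem 5.1).

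**Connection to matrix estimation.** Entrywise guarantees for noisy low-rank estimation usually depend on a condition number or require a strong signal (Chen et al., 2020; Stojanovic et al., 2024). For incoherent matrices, we determine the adaptive minimax rate without either assumption. Its rank exponent is again $3/2$ (Corollary 5.3).

## 2 Problem Setup and Verification

### 2.1 Games, Queries, and Cost

A game is a pair $A,B\in[-1,1]^{k\times k}$ with $k\ge2$. Under mixed strategies $x,y$, the row player receives $x^\top Ay$ and the column player receives $x^\top By$. The pair is an *$\varepsilon$-Nash equilibrium* if
$$\max_i(Ay)_i-x^\top Ay\le\varepsilon,\qquad \max_j(B^\top x)_j-x^\top By\le\varepsilon .$$
It is *$\varepsilon$-well-supported* if every action played with positive probability is within $\varepsilon$ of a best response. The second property implies the first.

A query names a matrix and a cell, and returns that entry plus independent $\mathcal N(0,1)$ noise. A game has *rank at most $r$* if both $A$ and $B$ do. Consider policies that stop almost surely on every such game and return an $\varepsilon$-Nash equilibrium with probability at least $1-\delta$. Let $\mathcal M_r(k,\varepsilon,\delta)$ be the infimum of their worst-case expected numbers of queries. Computation is not charged.

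We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $\mathrm{Id}$ for the identity. The symbols $c,C,C_0,\dots$ denote positive universal constants.

### 2.2 Checking a Candidate

**Lemma 2.1 (Response estimation).** *Let $M\in[-1,1]^{k\times k}$, $0<\eta\le1$, and $0<\alpha\le1/2$. For a mixed strategy $y$ determined by the past, $Ck\eta^{-2}\log(k/\alpha)$ fresh queries estimate every coordinate of $My$ within $\eta$, with conditional probability at least $1-\alpha$.*

*Proof.* Querying $(i,j)$ with $j\sim y$ gives a sample with mean $(My)_i$ and subgaussian variance proxy at most $2$. Average these samples and take a union bound over $i$. □

The *verifier* estimates $Ay$ and $B^\top x$ within $\varepsilon/8$. It accepts if every played action is within $3\varepsilon/4$ of the best estimated response. When its estimates are accurate, it accepts every $\varepsilon/2$-well-supported pair and accepts only $\varepsilon$-well-supported pairs. The same estimates determine both ordinary regrets within $\varepsilon/4$. Either notion can therefore be verified, with a constant-factor margin, in $O(k\varepsilon^{-2}\log(k/\alpha))$ queries at any rank.

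## 3 Hidden Paths: The Cost of Discovery

**Theorem 3.1 (Three-halves lower bound).** *For $1\le r\le k$, $0<\varepsilon\le10^{-8}$, and $0<\delta\le1/4$,*
$$\mathcal M_r(k,\varepsilon,\delta)\ge\frac{ck}{\varepsilon^2}\left[\min\Big\{k,\Big(\frac r{\log k}\Big)^{3/2}\Big\}+\log\frac1\delta\right].$$

**Corollary 3.2 (Saturation far below full rank).** *In this range, discovery at rank $r\ge k^{2/3}\log k$ requires $\Omega(k^2/\varepsilon^2)$ queries. At that threshold, the game has only $O(k^{5/3}\log k)$ parameters.*

*Proof idea.* **Step 1: every equilibrium locates the end of a path.** The column player tracks the row player's position in a directed graph. It points forward when that position is concentrated, backward when it is moderately spread, and to the start when it is diffuse. The row player follows the pointer. These incentives balance only at the end of the path.

**Step 2: the links fit into low rank.** The graph is encoded by a matching with one unmatched row. We approximate the matching by inner products of random $d$-dimensional vectors, where $d=\Theta(r)$. A matched row and column share a vector.

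**Step 3: sharing is hard to detect.** Suppose a row and a column each receive $T$ queries away from their intersection. We bound the information about whether they share a vector by $\widetilde O(T^2\varepsilon^4/d^3)$, for every adaptive strategy. A switching argument then forces $T\approx d^{3/2}/\varepsilon^2$ on average, unless the learner tests a constant fraction of all cells directly. Appendices A to C give the proof.

*Remark 3.3 (**Why the features are rotated**).* With ordinary inner products, known matches would let the learner measure rows and columns along common directions, and Step 3 would fail. We rotate the column features by $45^\circ$. The two measurement directions supplied by a known match are then orthogonal.

## 4 Low-Rank Games: Learning from Rejections

A *learner* keeps an estimate $\widehat M$ of an unknown $M\in[-1,1]^{k\times k}$. It is handed cells one at a time, and after each one it may query $M$ and update $\widehat M$. A cell $(i,j)$ is a *mistake* if $|\widehat M_{ij}-M_{ij}|>15\eta$ when it is handed over.

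**Theorem 4.1 (Noisy mistake bound).** *Let $1\le r\le k$, $0<\eta\le1/4$, and $L_\eta=\log(k/\eta)$. There are an integer $m\le CrL_\eta$ and a learner that processes $m$ cells using at most*
$$C\eta^{-2}\big(kr^{3/2}L_\eta^2+r^3L_\eta^3\big)$$
*queries. If $\operatorname{rank}M\le r$, the probability that all $m$ cells are mistakes is at most $0.01$. This holds even if the cells are chosen with knowledge of $M$ and all observations.*

*Remark 4.2 (**Where the exponent comes from**).* The learner predicts $\widehat M_{ij}=\widehat p_i^\top G\widehat q_j$. Here $\widehat p_i$ and $\widehat q_j$ are noisy payoffs against selected columns and rows, and $G$ is a truncated inverse of their intersection. With $N$ samples per coordinate, the terms linear in the noise have size $N^{-1/2}$. The product term has size $\sqrt r/(\eta N)$. Taking $N\approx\sqrt r/\eta^2$ for each of about $kr$ coordinates gives the rate.

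*Remark 4.3 (**Why measurements can be reused**).* An equilibrium of the surrogate can depend arbitrarily on the noise, and refreshing all data after each rejection would cost another factor $r$. The learner refreshes only the row and column of the last cell. Any fixed sequence of $m$ cells then consists entirely of mistakes with probability at most $k^{-3m}$, provided the intersection is accurately estimated. There are only $k^{2m}$ sequences. Appendix D gives the proof.

## 5 Adaptation to Unknown Rank

**Theorem 5.1 (One policy for every rank).** *Let $0<\varepsilon,\delta\le1/4$. There is a policy, given only $k,\varepsilon,\delta$, that stops almost surely on every bounded game and returns an $\varepsilon$-well-supported equilibrium with probability at least $1-\delta$. On a game of rank at most $r$, where $r\ge1$, its expected number of queries is at most*
$$\frac{Ck}{\varepsilon^2}\left[\min\{k,r^{3/2}\}\log^3\frac k\varepsilon+\log\frac1\delta\right].$$

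Appendix E proves the theorem. Together with Theorem 3.1, it gives the main result.

**Corollary 5.2 (The three-halves law).** *For fixed $\delta\le1/4$, uniformly over $1\le r\le k$ and $0<\varepsilon\le10^{-8}$,*
$$\mathcal M_r(k,\varepsilon,\delta)=\widetilde\Theta\big(k\min\{k,r^{3/2}\}/\varepsilon^2\big).$$
*The same rate holds for well-supported equilibria.*

Table 1: **Noisy query costs at fixed confidence.**

| Task | Queries | Source |
|---|---|---|
| Verification, any game | $\widetilde O(k/\varepsilon^2)$ | Lemma 2.1 |
| Zero-sum discovery, any rank | $\widetilde\Theta(k/\varepsilon^2)$ | Anonymous (2027) |
| General-sum discovery, $r\le k^{2/3}$ | $\widetilde\Theta(kr^{3/2}/\varepsilon^2)$ | Corollary 5.2 |
| General-sum discovery, $r\ge k^{2/3}$ | $\widetilde\Theta(k^2/\varepsilon^2)$ | Corollary 5.2 |

Call $M$ *$\nu$-incoherent* if the orthogonal projectors onto its row and column spaces have diagonal entries at most $\nu\operatorname{rank}(M)/k$.

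**Corollary 5.3 (Entrywise estimation).** *Fix $\nu\ge8$, and let $1\le r\le k$ and $0<\varepsilon\le1/8$. Consider estimating a $\nu$-incoherent $M\in[-1,1]^{k\times k}$ of rank at most $r$ to entrywise error $\varepsilon$, with probability $3/4$. The minimax expected number of adaptive queries is $\widetilde\Theta(k\min\{k,r^{3/2}\}/\varepsilon^2)$. A nonadaptive design attains this rate.*

*Remark 5.4 (**Noise has a polynomial price**).* With exact queries, the learner needs one sample per coordinate. The procedure in Appendix E.1 then costs $\widetilde O(kr)$ at fixed accuracy. For $r\le k^{2/3}$, noise therefore increases the cost of discovery by at least $\sqrt r$, up to logarithms.

## 6 Related Work

**Discovery and verification.** Anonymous (2027) is the closest work. It gives a cap of $C_rk\varepsilon^{-(4r+6)}\log(c_r/\delta)$ for rank-$r$ zero-sum games. We take from it the question, the enlargement of a surrogate after rejection, and the use of fresh verification to handle unknown structure. Our bounds concern polynomial factors and do not recover its logarithm-free dependence on $k$. Goldberg & Roth (2016) reduce discovery to verification with overhead proportional to description length, which here is at least of order $kr$. Growing a matrix basis from counterexamples goes back to Angluin (1987) and Beimel et al. (2000).

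**Equilibrium lower bounds.** Göös & Rubinstein (2018) prove their near-quadratic bound, even for communication, without a rank restriction. Our forward, backward, and default moves are a discrete form of the construction of Hirsch et al. (1989). The row player imitates, as in McLennan & Tourky (2010). Pruning to a well-supported equilibrium follows Daskalakis et al. (2009). Low-rank approximation of the identity by random vectors is classical (Alon, 2009).

**Noisy low-rank estimation.** Truncated cross approximation is due to Goreinov et al. (1997). Noisy versions use supplied anchors (Shah et al., 2020), random anchors (Sam et al., 2023), or estimated leverage scores (Stojanovic et al., 2024). The last paper also samples the intersection more heavily than the remaining cells. The factor $r^{3/2}$ in Krishnamurthy & Singh (2013) occurs in a noiseless upper bound and has a different origin. Our analysis uses the elliptical potential argument (Abbasi-Yadkori et al., 2011) and a union bound in the style of sample compression (Littlestone & Warmuth, 1986).

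## 7 Conclusion

In general-sum games with noisy payoffs, discovery costs a factor $\min\{k,r^{3/2}\}$ more than verification, up to logarithms. A single policy attains this rate without structural side information. The exact logarithmic factors, the rate at large $\varepsilon$, and the noisy rate for three or more players are not determined here. The policy solves its surrogate games exactly, so we make no polynomial-time claim.

## A Testing Whether Two Vectors Coincide

Let $D_1,D_2$ be families of at most $n$ vectors each in $\mathbb R^d$. Assume $|\langle w,w'\rangle|\le\mu$ for any two different members of their disjoint union. A tester repeatedly chooses $l\in\{1,2\}$ and $w\in D_l$, and observes
$$X=\gamma\langle z^{(l)},w\rangle+g,$$
where $g\sim\mathcal N(0,1)$ is fresh. It may adapt and stop early, but it uses each family at most $T$ times.

Under $\mathbb P_{\rm sh}$, both $z^{(1)}$ and $z^{(2)}$ equal one standard Gaussian vector $z$. Under $\mathbb P_{\rm ind}$, they are independent standard Gaussian vectors.

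**Lemma A.1 (Information is quadratic in the budget).** *Put $s=T\gamma^2$. If $s\mu\le1/2$, the transcript laws satisfy*
$$\mathrm{KL}(\mathbb P_{\rm sh}\,\|\,\mathbb P_{\rm ind})\le Cs^2\mu^2\log(2n).$$

*Proof.* Condition on the tester's private randomness. Fix a time, freezing the history after stopping. Summing over past observations from $D_l$, define
$$\Lambda_l=\gamma^2\sum ww^\top,\qquad b_l=\gamma\sum Xw,\qquad W_l=\gamma\sum gw .$$
The choices are functions of the history, so the usual Gaussian posterior formulas apply. Under $\mathbb P_{\rm sh}$, the posterior of $z$ has covariance and mean
$$\Sigma=(\mathrm{Id}+\Lambda_1+\Lambda_2)^{-1},\qquad \bar z=\Sigma(b_1+b_2).$$
Under $\mathbb P_{\rm ind}$, the posterior of $z^{(l)}$ has covariance $\Sigma_l=(\mathrm{Id}+\Lambda_l)^{-1}$ and mean $\bar z_l=\Sigma_lb_l$.

**Stability.** Let $[v]_l=\max_{w\in D_l}|\langle w,v\rangle|$. Write $\Lambda_1=\sum_{w\in D_1}t_www^\top$, where $t_w\ge0$ and $\sum t_w\le s$. If $w$ attains $[v]_1$, then
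$$|\langle w,(\mathrm{Id}+\Lambda_1)v\rangle|\ge(1+t_w\|w\|^2-s\mu)[v]_1\ge[v]_1/2 .$$
Hence, for every $v$,
$$[\Sigma_1v]_1\le2[v]_1.\tag{1}$$

**Variances.** We have $0\preceq\Sigma_1-\Sigma\preceq\Sigma_1\Lambda_2\Sigma_1$. This follows from $0\preceq\mathrm{Id}-(\mathrm{Id}+Y)^{-1}\preceq Y$ with $Y=\Sigma_1^{1/2}\Lambda_2\Sigma_1^{1/2}$. By (1), $[\Sigma_1w']_1\le2\mu$ for $w'\in D_2$. Thus
$$0\le w^\top(\Sigma_1-\Sigma)w\le4s\mu^2\qquad(w\in D_1).\tag{2}$$

**Means.** Take expectations under $\mathbb P_{\rm sh}$, where $b_2=\Lambda_2z+W_2$. The posterior equations give
$$(\mathrm{Id}+\Lambda_1)(\bar z-\bar z_1)=b_2-\Lambda_2\bar z=\mathbb E[W_2\mid\text{history}].$$
For fixed $w\in D_1$, the variable $\langle w,W_2\rangle$ is a sum of fresh standard Gaussians with predictable coefficients. Their squares sum to at most $s\mu^2$, so it is subgaussian with that variance proxy. Equation (1), conditional Jensen, and the subgaussian maximal inequality yield
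$$\mathbb E\big([\bar z-\bar z_1]_1^2\big)\le4\,\mathbb E\big([W_2]_1^2\big)\le Cs\mu^2\log(2n).\tag{3}$$
Both (2) and (3) also hold with the families exchanged.

**Chain rule.** For $1\le v\le v'$,
$$\mathrm{KL}\big(\mathcal N(h,v)\,\|\,\mathcal N(h',v')\big)\le\tfrac12\big[v'-v+(h-h')^2\big].$$
The two predictive laws of an observation along $w\in D_l$ are
$$\mathcal N\big(\gamma\langle\bar z,w\rangle,\,1+\gamma^2w^\top\Sigma w\big)\quad\text{and}\quad \mathcal N\big(\gamma\langle\bar z_l,w\rangle,\,1+\gamma^2w^\top\Sigma_lw\big).$$
By (2) and (3), each step contributes at most $C\gamma^2s\mu^2\log(2n)$ in expectation. There are at most $2T$ steps. □

## B A Low-Rank Matrix with a Hidden Endpoint

Let $n$ exceed a sufficiently large constant, and let $d\ge C_0\log n$ be even. Draw a uniform injection $\pi:\{2,\dots,n\}\to[n]$. The *endpoint* $a$ is the unique index outside its image. Put $P_{ij}=\mathbf 1\{i=\pi(j)\}$ for $j\ge2$, and $P_{i1}=0$.

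Fix an orthogonal skew-symmetric $d\times d$ matrix $S$, and let $R=\mathrm{Id}+S$. Then
$$R^\top R=RR^\top=2\,\mathrm{Id},\qquad R^2=2S.\tag{4}$$
Independently of $\pi$, draw independent standard Gaussian vectors $z_1,\dots,z_n\in\mathbb R^d$. Define
$$H_{ij}=z_i^\top Rz_{\pi(j)}/d\quad(j\ge2),\qquad H_{i1}=0 .$$
This matrix has rank at most $d$.

Set $\mu=C_1\sqrt{\log n/d}$. Choose $C_1$ large, and then choose $C_0$ so that $\mu\le10^{-8}$. Since $z_i^\top Sz_i=0$, Bernstein's inequality and a union bound show that, with probability at least $0.99$,
$$\big|z_i^\top z_j/d-\mathbf 1\{i=j\}\big|\le\mu/2,\qquad|z_i^\top Sz_j/d|\le\mu/2\qquad\text{for all }i,j.\tag{5}$$
On this event, $\|H-P\|_\infty\le\mu$.

**Proposition B.1 (Finding the endpoint).** *There is a universal $\kappa>0$ such that, for $0<\lambda\le1$, an algorithm making at most*
$$Q=\kappa^3\lambda^{-2}\,n\min\{n,d^{3/2}/\log n\}$$
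*Gaussian queries to $\lambda H$ outputs $a$ with probability at most $1/2$.*

*Proof.* Put $T=Q/(\kappa n)$ and $T'=\kappa/\lambda^2$. Then $Q/T=\kappa n$ and $T/T'\le\kappa n$.

**Two ways to draw the instance.** Uniformly choose distinct rows $a_0,a_1$, a column $j_*\ge2$, and a bijection from $\{2,\dots,n\}\setminus\{j_*\}$ onto the other rows. Under $\mathbb P_b$, for $b\in\{0,1\}$, complete this bijection by $\pi(j_*)=a_b$. The endpoint is then $a_{1-b}$. Under either law, the instance has its original distribution, and $j_*$ is uniform and independent of it.

Interrupt the algorithm, without answering, when it requests a query that would exceed one of these limits:

- $T$ queries in column $j_*$, in row $a_0$, or in row $a_1$;
- $T'$ queries in cell $(a_0,j_*)$ or in cell $(a_1,j_*)$.

The *record* contains $a_0,a_1,j_*$, the bijection, and the vectors $z_i$ for $i\notin\{a_0,a_1\}$. It also contains the algorithm's random seed, the answers, and the interrupting request or output.

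**Each outcome is unlikely under one law.** Let $E_b$ be the event that one of the following occurs.

1. The interrupting request exceeds the limit of column $j_*$ or row $a_b$.
2. It exceeds the limit of cell $(a_{1-b},j_*)$, but not that of row $a_{1-b}$.
3. There is no interruption, and the output is $a_b$.

Under $\mathbb P_b$, condition on the instance and the uninterrupted run. The column $j_*$ remains uniform, and $a_b=\pi(j_*)$. At most $Q/T$ rows and $Q/T$ columns receive more than $T$ queries. At most $T/T'$ cells of the endpoint row receive more than $T'$ of its first $\lfloor T\rfloor$ queries. There is one output. Therefore
$$\mathbb P_b(E_b)\le\frac{3\kappa n+1}{n-1}.$$
If the uninterrupted algorithm finds the endpoint, then $E_0\cup E_1$ occurs. Writing $\mathrm{TV}$ for total variation between record laws, we obtain
$$\mathbb P(\text{success})\le2\,\frac{3\kappa n+1}{n-1}+\mathrm{TV}(\mathbb P_0,\mathbb P_1).\tag{6}$$

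**The records are close.** Define $\mathbb P_b'$ by changing the means of the two special cells to zero. Conditional on all labels and vectors, the chain rule bounds the resulting divergence by $\frac12T'\lambda^2(H_{a_0j_*}^2+H_{a_1j_*}^2)$. The matched entry has second moment $1+2/d$, and the other has second moment $2/d$. Convexity and Pinsker's inequality give $\mathrm{TV}(\mathbb P_b,\mathbb P_b')\le\sqrt\kappa$.

Define $\mathbb P_*$ by also replacing the vector used in column $j_*$ with an independent Gaussian vector. This law does not depend on $b$. Condition on the labels and vectors in the record. Put $\gamma=\lambda/\sqrt d$ and
$$D_1=\{Rz_i/\sqrt d\},\qquad D_2=\{R^\top z_i/\sqrt d\},\qquad i\notin\{a_0,a_1\}.$$
With probability at least $0.99$, the recorded vectors satisfy (5). By (4), these families then satisfy the hypothesis of Appendix A. In particular, their cross inner products are $2z_i^\top Sz_j/d$, which are small even when $i=j$.

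Outside the special cells and the zero column, a query to row $a_b$ measures $z_{a_b}$ along a member of $D_1$. A query to column $j_*$ measures that column's vector along a member of $D_2$. The two vectors coincide under $\mathbb P_b'$ and are independent under $\mathbb P_*$. A tester can simulate every other query after privately drawing $z_{a_{1-b}}$.

Here $s=T\gamma^2\le\kappa^2\sqrt d/\log n$, so $s\mu\le C_1\kappa^2/\sqrt{\log n}$. For small $\kappa$, Lemma A.1 and Pinsker's inequality give $\mathrm{TV}(\mathbb P_b',\mathbb P_*)\le0.01+C\kappa^2$. Hence
$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le2\sqrt\kappa+0.02+2C\kappa^2 .$$
For small $\kappa$ and large $n$, the right side of (6) is at most $1/2$. □

## C The Path Game and the Discovery Lower Bound

### C.1 Every equilibrium reveals the endpoint

Build a directed graph on $[n]\times[20]$. Its edges are $(i,t)\to(i,t+1)$ for $t<20$, and $(i,20)\to(j,1)$ when $P_{ij}=1$. Call $\{i\}\times[20]$ *segment $i$*. The graph consists of a path from $o=(1,1)$ to $\omega=(a,20)$, together with cycles of length at least $20$.

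Write $v^+$ and $v^-$ for the successor and predecessor of $v$. Set $o^-=o$, and leave $\omega^+$ undefined. Using undirected graph distance, which is infinite between components, put
$$\ell(u,v)=\min\{\operatorname{dist}(u,v)^2,\,36\}.$$
The row player chooses a vertex $u$. The column player has the following actions.

| Column action | Column player's loss | Target |
|---|---|---|
| $\star$ | $7$ | $o$ |
| $(v,-)$ | $3+\ell(u,v)$ | $v^-$ |
| $(v,+)$ | $2\ell(u,v)$ | $v^+$ |

The column player's payoff is minus its loss. The row player receives $1$ if $u$ is the target, and $0$ otherwise. The action $(\omega,+)$ has no target.

**Lemma C.1 (Decoding).** *Let $\theta=1/20$. In every $\theta$-well-supported equilibrium $(x,y)$, each played column has the form $(v,\pm)$ with $v$ in segment $a$.*

*Proof.* Let $F(v)=\sum_ux_u\ell(u,v)$ and $F_*=\min_vF(v)$. Let $U$ be the set of vertices $v$ for which $(v,+)$ or $(v,-)$ is played. Comparing column actions gives four facts.

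- **(a)** If $v\in U$, then $F(v)\le F_*+\theta$.
- **(b)** If $(v,+)$ is played, then $F(v)\le3+\theta$.
- **(c)** If $(v,-)$ is played, then $3-\theta\le F_*\le F(v)\le4+\theta$.
- **(d)** If $\star$ is played, then $F_*\ge4-\theta$.

By (b) and (d), $\star$ is never played together with a plus action.

For $v,v'\in U$, we have $F(v)+F(v')<9$. Some $u$ therefore satisfies $\ell(u,v)+\ell(u,v')\le8$, which gives $\operatorname{dist}(v,v')\le4$. Since cycles have length at least $20$, the set $U$ lies within five consecutive vertices. Thus at most $11$ columns are played.

Suppose $(\omega,+)$ is not played. Every played column then has a target, so some row earns at least $1/11>\theta$. Consequently, **every played row is the target of a played column**. We derive a contradiction in each of three cases.

*Case 1: no plus action is played.* By (c) and (d), $F_*\ge3-\theta$. Hence $x$ is not concentrated on $o$, and $U\not\subseteq\{o\}$. Let $v\ne o$ be the last vertex of $U$ along its arc. Each played row is $o$ or lies one to five steps behind $v$. For such a row, replacing $v$ by $v^-$ never increases $\ell(u,v)$, and decreases it by at least $1$ unless $\ell(u,v)=36$. The latter rows have mass at most $(4+\theta)/36<1/2$. Thus $F(v^-)\le F(v)-1/2$, contradicting (a).

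*Case 2: only plus actions are played.* Let $v$ be the first vertex of $U$. Every played row lies one to five steps ahead of $v$. Thus $F(v^+)\le F(v)-1$, contradicting (a).

*Case 3: both signs are played.* The action $\star$ is absent, so $U$ and the support of $x$ lie in an arc of at most seven vertices. Identify this arc with consecutive integers. On it, $\ell(u,v)=(u-v)^2$, and so
$$F(v)=(v-\bar u)^2+\operatorname{Var}_x(u),\qquad \bar u=\mathbb E_xu .$$
Some vertex of the arc is within $1/2$ of $\bar u$. By (a), each $v\in U$ has $(v-\bar u)^2\le1/4+\theta<1$. Therefore $U$ consists of one vertex or two adjacent vertices.

If $U=\{v\}$, then $F(v)\le1$. If $U=\{v,v+1\}$, every played row lies in $\{v-1,\dots,v+2\}$, so $F(v)+F(v+1)\le5$. Either way $F_*\le5/2$, contradicting (c).

It follows that $(\omega,+)$ is played. Then $\star$ is absent, and all of $U$ is within distance four of $\omega$. □

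### C.2 Proof of Theorem 3.1

**Confidence term.** Take $B=0$ and $A=h\mathbf 1^\top$, with $h=(4\varepsilon,0,\dots,0)$. Alternative $i\ge2$ raises $h_i$ to $8\varepsilon$. A correct output has $x_1\ge3/4$ in the base game and $x_1\le1/4$ in every alternative.

The change-of-measure inequality states that expected query counts, weighted by the per-query divergences, dominate the binary divergence of any terminal event (Kaufmann et al., 2016, Lemma 1). If $\tau_i$ counts queries to row $i$ in the base game, it gives
$$32\varepsilon^2\,\mathbb E\tau_i\ge(1-2\delta)\log\frac{1-\delta}\delta\ge\frac14\log\frac1\delta .$$
Summing over $i$ proves $\mathcal M_r\ge ck\varepsilon^{-2}\log(1/\delta)$. For any fixed $C_2$, this also proves the theorem when $r<C_2\log k$.

**A low-rank version of the path game.** Assume $r\ge C_2\log k$. Let $n=\lfloor(k-1)/40\rfloor$, and let $d$ be the largest even integer with $800(d+1)+2\le r$. For large $C_2$, Appendix B applies, with $n\ge k/80$ and $d\ge r/1600$.

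Group rows by their position in a segment. Group columns other than $\star$ by position and sign. Apart from the column $\star$ and the single row payoff at $(o,(o,-))$, each payoff matrix consists of $20\times40$ blocks of the form
$$\alpha\mathbf 1\mathbf 1^\top+\beta X,\qquad X\in\{\mathrm{Id},P,P^\top\},\quad|\beta|\le72 .$$
Indeed, $(i,t)$ and $(j,t')$ are within distance five exactly when one of the following holds:

- $|t-t'|\le5$ and $i=j$;
- $t-t'\ge15$ and $P_{ij}=1$;
- $t'-t\ge15$ and $P_{ji}=1$.

The conditions on $(t,t')$ are mutually exclusive, and in each case $(t,t')$ determines the distance and direction. The coefficients, block types, and two exceptions do not depend on $\pi$.

Replace $P$ by $H$. Replace $\mathrm{Id}$ by a fixed public matrix of rank at most $d$ within entrywise distance $\mu$ of it, which exists by (5). Each payoff moves by at most $72\mu$, and both matrices now have rank at most $800(d+1)+2\le r$.

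Multiply all payoffs by $10^6\varepsilon$, and duplicate actions to reach size $k\times k$. Duplication preserves rank, and merging copies preserves regrets. On event (5), all entries lie in $[-1,1]$.

**Simulation.** Put $\lambda=72\cdot10^6\varepsilon\le1$. Every entry has the form $\alpha'+\beta'\lambda H_{ij}$, with public $\alpha',\beta',i,j$ and $|\beta'|\le1$. Given an observation $X$ of $\lambda H_{ij}$, return $\alpha'+\beta'X+\sqrt{1-\beta'^2}\,g$, where $g\sim\mathcal N(0,1)$ is fresh. This simulates one game query exactly.

**Decoding.** On event (5), an $\varepsilon$-Nash equilibrium of the constructed game has regrets at most $10^{-6}+144\mu\le3\cdot10^{-6}$ in the original path game. For each player, actions more than $1/40$ below a best response therefore have total mass at most $1.2\cdot10^{-4}$.

Delete these actions and renormalize. Every pure-action payoff changes by at most $72\cdot1.2\cdot10^{-4}<1/80$, so the resulting pair is $1/20$-well-supported. By Lemma C.1, the original column strategy puts more than half its mass on segment $a$. It therefore identifies $a$.

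Suppose a correct policy had worst-case expected cost at most $Q/10$, with $Q$ from Proposition B.1. Truncate it at $Q$ queries. By Markov's inequality, it finds $a$ with probability at least $0.99(3/4-1/10)>1/2$, a contradiction. Hence
$$\mathcal M_r\ge ck\varepsilon^{-2}\min\{k,r^{3/2}/\log k\}.$$
Averaging this bound with the confidence bound proves the theorem. □

## D The Noisy Mistake Bound

### D.1 The learner

For sufficiently large constants $C_3,C_4$, set
$$m=\lceil C_3rL_\eta\rceil,\qquad N_1=\lceil C_4\sqrt r\,\eta^{-2}\log k\rceil,\qquad N_2=\lceil9m\eta^{-2}\rceil .$$

**Algorithm D.1.** Let $I,J$ list the rows and columns of the cells received so far, with repetitions allowed. Maintain the following estimates, using separate samples for every coordinate of every object:

- for each row $i$, a profile $\widehat p_i$ estimating $p_i=M_{i,J}^\top$, with $N_1$ samples per coordinate;
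- for each column $j$, a profile $\widehat q_j$ estimating $q_j=M_{I,j}$, with $N_1$ samples per coordinate;
- an estimate $\widehat K$ of $K=M_{I,J}$, with $N_2$ samples per entry.

Let $G$ be the pseudoinverse of $\widehat K$ after its singular values at most $\eta$ are set to zero. Predict $\widehat M_{ij}=\widehat p_i^\top G\widehat q_j$, or zero if the lists are empty.

On receiving $(i,j)$, append its row and column to the lists and sample all new coordinates. Then discard $\widehat p_i$ and $\widehat q_j$ and measure both afresh.

Processing $m$ cells uses at most $(2km+2m^2)N_1+m^2N_2$ queries, which gives the cap in Theorem 4.1.

### D.2 Covered cells are predicted accurately

Row $i$ is *covered* by $I$ if
$$M_{i,:}=\alpha^\top M_{I,:}+e^\top\quad\text{for some }\|\alpha\|\le1,\ \|e\|_\infty\le\eta/\sqrt m .$$
Define coverage of a column by $J$ in the same way, with coefficient vector $\beta$.

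**Lemma D.2 (Prediction).** *Let $\operatorname{rank}M\le r$. Fix lists $I,J$ of length at most $m$, and fix $\widehat K$ with $\|\widehat K-K\|\le\eta$. Suppose row $i$ and column $j$ are covered. If $\xi,\zeta$ are independent $\mathcal N(0,\mathrm{Id}/N_1)$ vectors, then*
$$\mathbb P\big(|(p_i+\xi)^\top G(q_j+\zeta)-M_{ij}|>15\eta\big)\le k^{-6}.$$

*Proof.* By Weyl's inequality, $\widehat K$ has at most $r$ singular values above $\eta$. Thus
$$\operatorname{rank}G\le r,\quad\|G\|\le1/\eta,\quad\|G\widehat K\|\le1,\quad\|\widehat KG\|\le1,\quad\|\widehat KG\widehat K-\widehat K\|\le\eta .$$
Coverage gives $p_i=\widehat K^\top\alpha+u$ and $q_j=\widehat K\beta+v$, with $\|u\|,\|v\|\le2\eta$. Since $M_{ij}=\alpha^\top q_j+e_j$, we have $|M_{ij}-\alpha^\top\widehat K\beta|\le3\eta$. Expanding the prediction gives
$$|p_i^\top Gq_j-\alpha^\top\widehat K\beta|\le\eta+2\eta+2\eta+4\eta .$$
The bias is therefore at most $12\eta$.

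Also $\|Gq_j\|,\|G^\top p_i\|\le3$. Each of $\xi^\top Gq_j$ and $p_i^\top G\zeta$ exceeds $\eta$ in magnitude with probability at most $2e^{-\eta^2N_1/18}$.

The product $\xi^\top G\zeta$ is distributed as $N_1^{-1}\sum_{l\le r}\sigma_lg_lg_l'$, where $0\le\sigma_l\le1/\eta$ and all $g_l,g_l'$ are independent standard Gaussians. Recall that $\mathbb Ee^{tgg'}=(1-t^2)^{-1/2}$ for $|t|<1$. For $h=\eta N_1/\sqrt{2r}$, it follows that
$$\mathbb Ee^{\pm h\xi^\top G\zeta}\le\big(1-\tfrac1{2r}\big)^{-r/2}\le\sqrt2 .$$
Hence $\mathbb P(|\xi^\top G\zeta|>\eta)\le2\sqrt2\,e^{-\eta^2N_1/\sqrt{2r}}$. For large $C_4$, the three probabilities sum to at most $k^{-6}$. □

**Lemma D.3 (Most cells are covered).** *Let $\operatorname{rank}M\le r$. In any sequence of $m$ cells, at least $m/2$ have both their row and their column covered by the preceding cells.*

*Proof.* Let $v_t\in\mathbb R^k$ be the row of $M$ containing the $t$th cell. Put $\rho=\eta/\sqrt m$ and $V_t=\rho^2\mathrm{Id}+\sum_{s<t}v_sv_s^\top$. With $\alpha_s=v_s^\top V_t^{-1}v_t$ and $e=\rho^2V_t^{-1}v_t$,
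$$v_t=\sum_{s<t}\alpha_sv_s+e,\qquad\|\alpha\|^2+\|e\|^2/\rho^2=v_t^\top V_t^{-1}v_t .$$
If the row is not covered, the last quantity exceeds $1$, and so $\det V_{t+1}>2\det V_t$.

The vectors $v_t$ span at most $r$ dimensions and have squared norms at most $k$. Therefore $\det V_{m+1}/\det V_1\le(1+m^2k/\eta^2)^r$. At most $r\log_2(1+m^2k/\eta^2)$ steps have an uncovered row. Since $r\le k$, this is at most $m/4$ for large $C_3$. The same argument applies to columns. □

### D.3 Proof of Theorem 4.1

Draw all noise in advance. Use an $m\times m$ array $E$ of independent $\mathcal N(0,1/N_2)$ variables for $\widehat K$, and an independent tape for the profiles.

A standard Gaussian $N\times d$ matrix with $N\ge d$ satisfies each of
$$\sigma_{\max}\le\sqrt N+\sqrt d+t,\qquad\sigma_{\min}\ge\sqrt N-\sqrt d-t\tag{7}$$
except with probability $e^{-t^2/2}$ (Davidson & Szarek, 2001). Thus $\|E\|\le\eta$ except with probability $e^{-m/2}$. Condition on such an $E$. At every step, $\widehat K-K$ is a leading block of $E$, so its norm is at most $\eta$.

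Fix a sequence of $m$ cells and feed it to the learner. The profiles used to predict a cell are discarded immediately after that cell arrives. Hence the $m$ predictions use disjoint portions of the tape, and their errors are independent. By Lemmas D.2 and D.3, all $m$ cells are mistakes with probability at most $k^{-3m}$.

There are $k^{2m}$ sequences. Except with probability $k^{-m}$, none of them consists entirely of mistakes. An adaptive execution coincides with the execution for its realized sequence on the same noise, so this event covers it too. The total failure probability is at most $e^{-m/2}+k^{-m}\le0.01$. □

## E From Mistakes to Equilibria

### E.1 A proposal for a guessed rank

Put $\eta=\varepsilon/76$ and $L=\log(k/\varepsilon)$. Given a guess $r$, run two copies of Algorithm D.1, one for $A$ and one for $B^\top$. Repeat these steps.

1. Compute an exact Nash equilibrium $(x,y)$ of $(\widehat A,\widehat B)$.
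2. Estimate $Ay$ and $B^\top x$ within $\eta$ using Lemma 2.1. If the estimates agree with $\widehat Ay$ and $\widehat B^\top x$ within $18\eta$ in every coordinate, return $(x,y)$.
3. Otherwise choose a coordinate with larger disagreement, say row $i$ of $A$. Estimate that entire row within $\eta$. Hand the corresponding learner the cell where this estimate differs most from $\widehat A_{i,:}$. Treat a row of $B^\top$ in the same way.

Return an arbitrary pair if either learner has received $m$ cells. There are at most $6m$ calls to Lemma 2.1. Give each of them risk $1/(600m)$.

Suppose the game has rank at most $r$. With probability at least $0.97$, all these estimates are accurate and both learners satisfy Theorem 4.1. In Step 3 we then have $|((A-\widehat A)y)_i|>17\eta$. Some entry of that row has error above $17\eta$, so the selected entry has error above $15\eta$. Every cell handed over is therefore a mistake, and neither learner reaches $m$ cells.

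The procedure thus returns in Step 2, where
$$\|(A-\widehat A)y\|_\infty\le19\eta,\qquad\|(B-\widehat B)^\top x\|_\infty\le19\eta .$$
Every played action is an exact best response in the surrogate. Hence the pair is $38\eta=\varepsilon/2$-well-supported in $(A,B)$.

Steps 2 and 3 use $O(krL^2/\varepsilon^2)$ queries in total. If $r^{3/2}<k$, then $r^3\le kr^{3/2}$, and the whole procedure has the deterministic cap
$$Ck\varepsilon^{-2}r^{3/2}L^3.\tag{8}$$
If $r^{3/2}\ge k$, instead estimate both tables within $\eta$, with risk $0.03$, and solve the estimated game. This uses $O(k^2\varepsilon^{-2}\log k)$ queries and also obeys (8). It gives the same guarantee at every rank.

### E.2 Proof of Theorem 5.1

Set
$$r_0=\big\lceil L^{-2}\log^{2/3}(1/\delta)\big\rceil,\qquad r_s=2^sr_0 .$$
In stage $s=0,1,\dots$, run a fresh proposal with guess $r_s$. Test it with the verifier of Section 2.2 at total risk $\delta2^{-s-3}$, and stop on acceptance. The risks sum to less than $\delta$, which bounds the probability of an incorrect output on every game.

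Since $r_s^{3/2}L^3\ge\max\{\log k,\log(1/\delta),s\}$, stage $s$ costs at most $Ck\varepsilon^{-2}r_s^{3/2}L^3$, including verification.

Let the game have rank at most $r$, and let $s_*$ be the first stage with $r_s\ge\min\{r,k^{2/3}\}$. Each reached stage $s\ge s_*$ accepts with conditional probability at least $0.97-1/32>7/8$. The policy therefore stops almost surely. As $2^{3/2}<8$, its expected cost is at most
$$Ck\varepsilon^{-2}L^3\sum_{s\ge0}8^{-\max\{s-s_*,0\}}r_s^{3/2}\le C'k\varepsilon^{-2}L^3r_{s_*}^{3/2}.$$
Finally, $r_{s_*}\le\max\{r_0,2\min\{r,k^{2/3}\}\}$ and $r_0^{3/2}L^3\le C(L^3+\log(1/\delta))$. Substitution gives the stated bound. □

## F Proof of the Entrywise Estimation Rate

**Upper bound.** If $r^{3/2}\ge k$, estimate every entry. Otherwise put $\eta=\varepsilon/15$ and draw lists $I,J$ of $m=\lceil C\nu r\log k\rceil$ independent uniform indices. Define $N_1,N_2$, the profiles, and $\widehat K$ as in Appendix D, using this $m$. The design is nonadaptive.

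Take a matrix whose columns form an orthonormal basis of the column space of $M$, and let $u_i^\top$ be its rows. Then $\|u_i\|^2\le\nu r/k$, and $\sum_{i\in I}u_iu_i^\top$ has mean $(m/k)\mathrm{Id}$. The matrix Chernoff bound (Tropp, 2012, Theorem 1.1) gives
$$\sum_{i\in I}u_iu_i^\top\succeq\frac m{2k}\,\mathrm{Id}$$
except with probability $re^{-m/(8\nu r)}$. On this event, every row is an exact combination of the selected rows with $\|\alpha\|^2\le2\nu r/m\le1$. The same holds for columns, so all cells are covered.

Equation (7) gives $\|\widehat K-K\|\le\eta$ except with probability $e^{-m/2}$. The proof of Lemma D.2 applies for any $m$. A union bound over the $k^2$ cells gives error at most $\varepsilon$, with total probability at least $3/4$. The cost is $O_\nu(kr^{3/2}\varepsilon^{-2}\log^3k)$.

**Lower bound.** The matrices $2\varepsilon\sigma\mathbf 1^\top$, with $\sigma\in\{-1,1\}^k$, are $1$-incoherent. Flipping one sign at a time and applying change of measure as in Appendix C.2 gives $\Omega(k/\varepsilon^2)$. This suffices when $r=O(\log k)$.

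Otherwise use $M=\lambda H$ from Appendix B, with $n=k$, $\lambda=4\varepsilon$, and $d$ the largest even integer at most $\min\{r,k/16\}$. By (7), the matrix with rows $z_i^\top$, $i\ne a$, has smallest singular value at least $\sqrt k/2$ with probability $0.99$. Adding the remaining row preserves this bound.

On this event and (5), $H$ has rank $d$, and both its projectors have diagonal entries at most $4\max_i\|z_i\|^2/k\le8d/k$. Thus $M$ is bounded and $8$-incoherent with probability at least $0.98$. An estimate with error $\varepsilon=\lambda/4$ recovers $P$ by rounding, and hence recovers $a$. Truncation as in Appendix C.2, together with Proposition B.1, gives
$$\Omega\big(k\varepsilon^{-2}\min\{k,r^{3/2}/\log k\}\big)$$
expected queries. This proves Corollary 5.3. □
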